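# Mutual information in a thermal gradient: sharp many-particle laws for switching and continuously varying environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-interacting particles become dependent when they share a changing environment. Nicoletti and Busiello observed that a linear thermal gradient increases this dependence in a harmonic trap, although for an infinitely slow two-state environment it never exceeds one bit. We determine how large the effect can be in their model without time-scale separation. We assume that the mobility stays in a compact positive range and that the gradient is weak enough for particles never to reach zero temperature. Let $I_N$ be the mutual information between two groups of $N$ particles. Without a gradient, $I_N\le\frac12\log N+O(1)$. With one, a two-state Markov environment gives $I_N\sim\frac13\sqrt\nu\,(\log N)^{3/2}$, where $\nu$ is the mean number of switches per relaxation time. A class of continuous environments, including logistic functions of an Ornstein–Uhlenbeck process, gives $I_N\sim c\,(\log N)^3$, with an explicit constant that increases with the gradient. No environment in the given range produces a larger power, and we find the best possible prefactor.

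## I. Introduction

Molecules, cells and neurons are often correlated because they respond to the same unobserved surroundings. Before attributing such correlations to interactions, one needs to know how much dependence an environment can create by itself. For two disjoint groups $A$ and $B$ of $N$ particles each, observed at the same instant, a natural measure is

$$I_N=\int d\mathbf x_A\,d\mathbf x_B\;p(\mathbf x_A,\mathbf x_B)\log\frac{p(\mathbf x_A,\mathbf x_B)}{p(\mathbf x_A)\,p(\mathbf x_B)} .\tag{1}$$

Nicoletti and Busiello [1,2] studied $I_1$ for particles with a common random diffusivity. One model in Ref. [2] places the particles in a linear thermal gradient,

$$\dot x_\mu=-\frac{x_\mu}{\tau}+\sqrt{2\gamma(t)\,T(x_\mu)}\;\xi_\mu ,\qquad T(x)=T_0+x\,\Delta T .\tag{2}$$

Here the $\xi_\mu$ are independent Itô white noises, and the mobility $\gamma(t)$ is an independent process with values in $[\gamma_-,\gamma_+]\subset(0,\infty)$. We set $\sigma=\gamma\tau\Delta T^2/T_0$, with range $[\sigma_-,\sigma_+]$. As in Ref. [2], we assume throughout that $\sigma_+<1$, so that no particle reaches $T=0$.

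For an infinitely slow two-state environment, Ref. [2] finds numerically that $I_1$ increases with $\Delta T$. The gain is limited, because in that regime $I_N\le H_{\rm jumps}\le\log2$ for every $N$, where $H_{\rm jumps}$ is the entropy of the present state. Later work has treated pair information with active environments and non-diagonal noise [3,4]. Other studies address correlations and fluctuations in large gases under a common drive [5–7].

The closest results on growth with $N$ come from learning theory. A regular hidden parameter of dimension $k$ gives $I_N\sim\frac k2\log N$ [8,9], which Ngampruetikorn, Nemenman and Schwab identify as the signature of environmentally induced criticality [10]. Infinite-dimensional parameters can give faster growth, controlled by metric entropy [9,11,12]. These results do not say how much of an environmental trajectory survives in a snapshot of particles that keep relaxing. Related limits on reconstructing the past are known in population genetics [13].

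Here we answer this question for Eq. (2), with exact leading constants as $N\to\infty$:

| Gradient | Environment | $I_N$ |
|---|---|---|
| $\Delta T=0$ | arbitrary | $\le\frac12\log N+O(1)$ |
| $\Delta T\ne0$ | two-state Markov, $\nu$ switches per time $\tau$ | $\sim\frac13\sqrt\nu\,(\log N)^{3/2}$ |
| $\Delta T\ne0$ | logistic function of an Ornstein–Uhlenbeck process | $\sim\frac1{12\pi^2}\left\langle\frac{\sigma}{1+\sigma}\right\rangle(\log N)^3$ |
| $\Delta T\ne0$ | arbitrary | $\le\frac{\sigma_++o(1)}{12\pi^2}(\log N)^3$, with optimal constant |

The first line is standard, and the other three are our results. We first solve the dynamics for a fixed environmental history and derive general bounds. Then we prove the upper bound for arbitrary environments and the law for switching ones. Finally, we treat continuous environments, which also show that the upper bound is optimal.

## II. Exact solution without time-scale separation

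We write $n=\log N$ and take $N$ large. Positive constants $c,C$ may change from line to line. They may depend on the model and on the auxiliary parameters $\eta,\alpha,b,\Lambda$ introduced below, but never on $N$ or on the realization of the environment.

For $\Delta T\neq0$, measure time in units of $\tau$ and let $y=T(x)/T_0$. Each particle then follows the Feller diffusion

$$dy=(1-y)\,dt+\sqrt{2\sigma y}\,dW .$$

The particles start in the infinite past and are observed at time $0$. We write $\sigma(s)$ for the value of $\sigma$ at time $-s$ and call $(\sigma(s))_{s\ge0}$ the *history*. Define

$$v(s)=\int_0^s\sigma(r)e^{-r}dr,\qquad V=v(\infty)\in[\sigma_-,\sigma_+],\qquad \beta(v(s))=\frac1{\sigma(s)} .$$

Then $\beta$ is a probability density on $(0,V)$ with values in $[1/\sigma_+,1/\sigma_-]$. We extend it by zero.

Given the history, the particles are independent with a common law $p$. Its Laplace transform is $e^{-\Psi(z)}$, where

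$$\Psi(z)=\int_0^\infty\frac{z\,e^{-s}}{1+zv(s)}\,ds=\int_0^V\frac{z}{1+zv}\,\beta(v)\,dv .\tag{3}$$

This formula is classical [14]. To check it, note that $u(s)=ze^{-s}/(1+zv(s))$ solves $u'=-u-\sigma u^2$. Hence $\exp[-u(-t)y(t)-\int_0^{-t}u]$ is a bounded martingale on $t\le0$ for $z\ge0$, and Eq. (3) follows as the starting time tends to $-\infty$.

We need some estimates that hold for all histories. Fix $0<\eta<1/2$. If $0\le aV\le4/5$, $|\arg\lambda|\le\pi-\eta$ and $0\le v\le V$, then $1-av\ge1/5$, and so

$$|1+(\lambda-a)v|\ge c\,(1+|\lambda|v).\tag{4}$$

Differentiating Eq. (3) gives the first bound below. Integrating it along a circular arc and a real segment gives the second:

$$|\Psi'(\lambda-a)|\le\frac C{1+|\lambda|},\qquad |\Psi(\lambda-a)-\Psi(|\lambda|)|\le C .\tag{5}$$

For $r\ge0$, the function $\Psi(r)$ is increasing and

$$e^{-\Psi(r)}\le(1+rV)^{-1/\sigma_+}.\tag{6}$$

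Assign to each history a *tilt* $a$, taken from a fixed finite set, such that $2/3\le aV\le4/5$. Since $1/\sigma_+>1$, the inversion integral

$$p(y)=\frac{e^{-ay}}{2\pi i}\int e^{\lambda y-\Psi(\lambda-a)}\,d\lambda\tag{7}$$

converges absolutely on every vertical line $\operatorname{Re}\lambda\ge0$. We claim that

$$\frac cy\,e^{-y/V-\Psi(1/y)}\le p(y)\le Ce^{-2y/3}.\tag{8}$$

The upper bound follows from Eq. (7) on the line $\operatorname{Re}\lambda=0$.

For the lower bound, write

$$\Psi(z)=\int_0^\infty(1-e^{-zx})\varrho(x)\,dx,\qquad \varrho(x)=\int_0^Vv^{-2}e^{-x/v}\beta(v)\,dv,$$

so that $e^{-x/V}\le x\varrho(x)\le1/\sigma_-$. Thus $p$ is the law of the sum $Y$ of the points of a Poisson process with intensity $\varrho$. Differentiating $e^{-\Psi}$ and inverting gives

$$y\,p(y)=\int_0^yx\varrho(x)\,p(y-x)\,dx\ge e^{-y/V}\Pr(Y\le y).$$

The points below $x_0=\sigma_-y/2$ have a sum of mean at most $y/2$. By Markov's inequality, $\Pr(Y\le y)\ge\frac12\exp(-\int_{x_0}^\infty\varrho)$. Finally,

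$$\int_{x_0}^\infty\varrho\le\Psi(1/y)+\int_{x_0}^\infty e^{-x/y}\varrho(x)\,dx\le\Psi(1/y)+C,$$

which proves Eq. (8).

## III. Mutual information: general bounds

Let $J_N$ be the mutual information between $N$ particles and the whole trajectory of the environment. Conditional independence and the chain rule give

$$I_N=2J_N-J_{2N}\le J_N .\tag{9}$$

Any law of the form $J_N\sim c\,(\log N)^k$ therefore holds for $I_N$ with the same constant, and it suffices to study $J_N$.

### A. Upper bounds from coarse-graining

We use a standard covering argument [11,12]. Partition the histories into finitely many sets, let $H_{\rm part}$ be the Shannon entropy of the partition, and attach a density $q$ to each set. Then

$$J_N\le H_{\rm part}+N\sup D_{\rm KL}(p\,\|\,q),\tag{10}$$

where the supremum runs over histories.

For $\Delta T=0$, the conditional law of $x_\mu$ is a centered Gaussian with variance in $\tau T_0[\gamma_-,\gamma_+]$. Rounding the variance to precision $N^{-1/2}$ gives $J_N\le\frac12\log N+C$, the first line of the table. From now on, $\Delta T\ne0$.

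Let $\Omega=\{\lambda:\ |\lambda|\ge a/8,\ |\arg\lambda|\le\pi/2+\eta\}$. We call a set of histories with a common tilt a *cell* if, for some $b\in[0,C]$, each member satisfies

$$\int_1^\infty r^{b-1}e^{-\Psi(r)}dr\le C,\tag{11}$$

and any two members satisfy

$$|\Psi(\lambda-a)-\hat\Psi(\lambda-a)|\le CN^{-1/2}|\lambda|^{b/2}\qquad(\lambda\in\Omega).\tag{12}$$

By Eq. (6), condition (11) is automatic for any fixed $b<1/\sigma_+$.

**Lemma 1.** *For a finite partition into cells with uniform constants, $J_N\le H_{\rm part}+Cn$.*

*Proof.* Take two histories in a cell and put $m(r)=\max(e^{-\Psi(r)},e^{-\hat\Psi(r)})$. Deform the contour in Eq. (7) into an arc of radius $r_y=a/8+1/y$, continued by the rays $\arg\lambda=\pm(\pi/2+\eta)$. On this contour, Eqs. (5) and (12) give

$$|e^{-\Psi}-e^{-\hat\Psi}|\le CN^{-1/2}|\lambda|^{b/2}\,m(1/y).$$

Moreover, $|e^{\lambda y}|\le e^{1+ay/8}$ on the arc and $|e^{\lambda y}|=e^{-|\lambda|y\sin\eta}$ on the rays. Hence

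$$|p-\hat p|(y)\le CN^{-1/2}\,m(1/y)\,r_y^{1+b/2}e^{-7ay/8}.$$

By Eq. (8), $\max(p,\hat p)\ge c\,y^{-1}e^{-3ay/2}m(1/y)$. Therefore

$$\int(\sqrt p-\sqrt{\hat p})^2\le\int\frac{(p-\hat p)^2}{\max(p,\hat p)}\le\frac CN\int_0^\infty m(1/y)\,y\,r_y^{2+b}e^{-ay/4}dy\le\frac CN,$$

where Eq. (11) controls the range $y\le1$.

Choose one $\hat p$ in each cell and let $q=(1-1/N)\hat p+\frac{2}{3N}e^{-2y/3}$. Then $p/q\le CN$ by Eq. (8), and $\int(\sqrt p-\sqrt q)^2\le C/N$ by convexity. The inequality $t\log t-t+1\le C(1+\log_+t)(\sqrt t-1)^2$ now gives $D_{\rm KL}(p\|q)\le Cn/N$. Apply Eq. (10). ∎

### B. Lower bounds from estimation

We write $h$ for differential entropy. The next lemma is a form of Shannon's lower bound.

**Lemma 2.** *Let $R$ and $F=(F_1,\dots,F_M)$ be functions of the environment, with $h(F|R)$ finite. The number $M$ and the tolerances $\epsilon_i>0$ may depend on $R$. Suppose that, from $R$ and the positions $\mathbf y$ of $N$ particles, one can compute for each $i$ a list of at most $C$ numbers whose distance from $F_i$ has mean at most $\epsilon_i$ given $R$. Then*

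$$J_N\ge h(F|R)-\Big\langle\sum_{i\le M}\log(C\epsilon_i)\Big\rangle .$$

*Proof.* We have $J_N\ge I(\mathbf y;F|R)=h(F|R)-h(F|\mathbf y,R)$. At fixed $R$, the last entropy is at most the sum of the entropies of the $F_i$. Compare the law of $F_i$ with the uniform mixture of Laplace densities of width $\epsilon_i$ centered on the list. Gibbs' inequality bounds its entropy by $\log(C\epsilon_i)$. ∎

## IV. Maximal information in arbitrary environments

We now count cells. The method adapts the Fourier approach to the metric entropy of analytic functions [15] to a precision that varies with $\log|\lambda|$.

**Lemma 3.** *Let $0\le\alpha<1$, $b>0$ and $\Lambda>0$. Consider the histories that satisfy Eq. (11) with a fixed constant, together with*

$$|\beta(v)-\beta_*|\le\Lambda v^\alpha\qquad(0<v<V),$$

*where $\beta_*=0$ if $\alpha=0$ and $\beta_*=\beta(0)$ otherwise. They can be split into $\mathcal N$ cells, with*

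$$\log\mathcal N\le\frac{(1+o(1))\,n^3}{12\,\kappa\,(b+2\alpha)},\qquad\kappa=\pi^2-4\pi\eta .$$

*Proof.* Fix the tilt. With $\lambda=e^w$ and $z=\lambda-a$, define

$$f(w)=\frac{d}{dw}\Psi(e^w-a)-\beta_*=\int_0^V\frac{\lambda\,(\beta(v)-\beta_*)}{(1+zv)^2}dv-\beta_*\frac{1-aV}{1+zV}.$$

This function is analytic on $|\operatorname{Im}w|\le\pi-\eta$ and real on the real axis. By Eq. (4), it satisfies $|f(w)|\le Ce^{-\alpha\operatorname{Re}w}$ there.

We record $\beta_*$ and $\Psi(-7a/8)$ to precision $N^{-1/2}$, which adds $O(n)$ to $\log\mathcal N$. By integration from $w=\log(a/8)$, Eq. (12) then follows from

$$|f-\hat f|(w)\le CN^{-1/2}e^{b\operatorname{Re}w/2}\qquad\big(\operatorname{Re}w\ge\log\tfrac a8,\ |\operatorname{Im}w|\le\tfrac\pi2+\eta\big).\tag{13}$$

This is automatic when $\operatorname{Re}w\ge\ell_*:=n/(b+2\alpha)$. Cover the remaining range of $\operatorname{Re}w$ by consecutive blocks $[\ell,\ell+D]$ of length $D=n^{3/4}$.

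For one block, put $d=n^{2/3}$ and $P=D+2d$, and define

$$\chi(w)=\frac1{\sqrt\pi}\int_{\ell-d}^{\ell+D+d}e^{-(w-u)^2}du,\qquad\tilde f(w)=\sum_{j\in\mathbb Z}(f\chi)(w+jP).$$

In the strip, $|\chi(w)|\le Ce^{-t^2}$ when $\operatorname{Re}w$ is at distance $t$ from the integration interval. Over the block, $|1-\chi|\le Ce^{-d^2}$. Consequently $|\tilde f|\le Ce^{d-\alpha\ell}$ throughout the strip, and $|\tilde f-f|\le Ce^{2d-d^2}\le C/N$ over the block.

Expand $\tilde f=\sum_kf_ke^{2\pi ikw/P}$, where $f_{-k}=\bar f_k$. Shifting the contour gives

$$|f_k|\le C\exp[d-\alpha\ell-2\pi(\pi-\eta)|k|/P].$$

For $k\ge0$, round the real and imaginary parts of $f_k$ toward zero on a grid of mesh

$$N^{-1/2}e^{b\ell/2}(1+k)^{-2}\exp[-2\pi(\pi/2+\eta)k/P].$$

Two histories with the same rounded values satisfy Eq. (13) over the block.

Let $A(\ell)=\frac12[n-(b+2\alpha)\ell]$. The logarithm of the ratio between the bound on $|f_k|$ and the mesh is

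$$A(\ell)+d+2\log(1+k)-\kappa k/P+O(1).$$

When this is negative, the rounded value is zero. Otherwise $k=O(nP)$, and the number of possible values is at most three times the ratio. The block therefore contributes at most

$$2\sum_{k\ge0}\big(A(\ell)+Cd-\kappa k/P\big)_+=\frac{P\,A(\ell)^2}{\kappa}+O(Pnd)$$

to $\log\mathcal N$. Summing over the $O(n/D)$ blocks gives $\kappa^{-1}\int_0^{\ell_*}A^2\,d\ell+o(n^3)$. The integral equals $n^3/[12(b+2\alpha)]$. ∎

For $\alpha=0$, $\Lambda=1/\sigma_-$ and $0<b<1/\sigma_+$, Lemma 3 covers all histories. Applying Lemma 1, and then letting $b\uparrow1/\sigma_+$ and $\eta\downarrow0$, proves the following bound.

**Theorem 1.** *For $0<\sigma_-\le\sigma_+<1$, uniformly over all environments with values in $[\sigma_-,\sigma_+]$,*

$$I_N\le J_N\le\frac{\sigma_++o(1)}{12\pi^2}\,(\log N)^3 .$$

## V. Mutual information in switching environments

We next consider the two-state environment of Ref. [2] at finite rates $w_\pm$.

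**Theorem 2.** *Let $\sigma$ be a stationary Markov process on two values $0<\sigma_-<\sigma_+<1$, with rates $0<w_\pm<\infty$. Let $\nu=2\tau w_+w_-/(w_++w_-)$. Then*

$$I_N\sim J_N\sim\tfrac13\sqrt\nu\,(\log N)^{3/2}.$$

The leading term depends neither on the size of the gradient nor on the contrast between the two states.

Let $s_1<s_2<\cdots$ be the ages of the past switches. Given the present state, the increments of this sequence are independent exponential variables with alternating rates, and $\langle s_j\rangle=j/\nu+O(1)$. The function $\beta$ alternates between its two values, with jumps at the points $v_j=v(s_j)$. By Eq. (3), the $k$th cumulant of $p$ is $k!\,m_{k-1}$, where $m_k=\int v^k\beta\,dv$. Both halves of the proof use sign arguments from the Markov moment problem [16].

### A. Lower bound

Condition throughout on the present state. Let $K=\lfloor\sqrt{\nu n}\rfloor$ and $S_k=\sum_{j\le K}(-1)^jv_j^k$.

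The map $(v_1,\dots,v_K)\mapsto(S_1,\dots,S_K)$ is injective. Indeed, suppose two ordered tuples have the same image, with $v_1\le\hat v_1$. Consider the two $\{0,1\}$-valued step functions that start at $0$ and jump at these tuples. Their difference has compact support and is orthogonal to all polynomials of degree below $K$. It vanishes on $(0,v_1)$, and its product with $\prod_{j=2}^K(v-v_j)$ has constant sign. Hence it is zero.

The absolute Jacobian of this map is $K!\prod_{j<k}(v_k-v_j)$. The map $(s_j)\mapsto(v_j)$ is triangular, with diagonal derivatives at least $\sigma_-e^{-s_j}$. For $k>j$,

$$v_k-v_j\ge\sigma_-e^{-s_j}\big(1-e^{-(s_{j+1}-s_j)}\big),$$

so $\langle\log(v_k-v_j)\rangle\ge-j/\nu-C$. Since $h(s_1,\dots,s_{K+1})=O(K)$, changing variables gives

$$h(S_1,\dots,S_K,v_{K+1})\ge-\sum_{j\le K}\frac{j(K-j)}\nu-CK^2\ge-\frac{K^3}{6\nu}-CK^2 .\tag{14}$$

Let $R$ consist of $S_1$, $v_{K+1}$ and all increments after $s_{K+1}$. The first two are bounded by $1$ in absolute value, and the later increments are independent of $s_1,\dots,s_{K+1}$. Thus $h(S_2,\dots,S_K|R)$ also obeys the lower bound (14).

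With $\Delta_\beta=1/\sigma_--1/\sigma_+$ and a sign fixed by the present state,

$$k\int_0^{v_{K+1}}v^{k-1}\beta\,dv=\beta(v_{K+1}^-)\,v_{K+1}^k\pm\Delta_\beta S_k .$$

For $k=1$, the left side equals $1-e^{-s_{K+1}}$. So $R$ determines $s_{K+1}$, and hence all of $\beta$ beyond $v_{K+1}$. Given $R$, the $k$th cumulant is therefore $\pm(k-1)!\,\Delta_\beta S_k$ plus a constant.

Let $F$ be the vector of moments of $p$ of orders $2,\dots,K$. The map from cumulants to moments is triangular with unit diagonal, so

$$h(F|R)\ge\sum_{k=2}^K\log(k-1)!-\frac{K^3}{6\nu}-CK^2 .$$

By Eq. (8), the $k$th sample moment has mean error at most $\epsilon_k=C^kk!\,N^{-1/2}$. Lemma 2 yields

$$J_N\ge\frac{(K-1)\,n}2-\frac{K^3}{6\nu}-CK^2\ge\tfrac13\sqrt\nu\,n^{3/2}-Cn .$$

### B. Upper bound

Now set $K=\lceil2\sqrt{\nu n}\rceil$ and $\delta=\exp(-n/2-n^{2/3})$. Call a history *typical* if $s_1\ge n^{-2}$ and $s_j\ge j/\nu-n^{1/3}$ for all $j\le K$.

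The first condition fails with probability $O(n^{-2})$. By a Chernoff bound, the second fails with probability at most $Ke^{-cn^{1/6}}$. We split the atypical histories into $e^{O(n^3)}$ cells by Lemma 3, so they contribute $O(n)$ to $H_{\rm part}$.

For a typical history and $j\le K$,

$$V-v_j\le u_j:=\min\big(1,\,e^{-j/\nu+n^{1/3}}\big).$$

Put $U_k=u_1\cdots u_k$, so that $U_k\le\exp[-k^2/(2\nu)+kn^{1/3}]$. For large $n$ we have $U_K\le\delta\le u_K$.

Take two typical histories whose values of $V,m_1,\dots,m_k$ differ by at most $\delta$, where $1\le k\le K$. Recall that $m_0=1$ for both. Let $Q_k(v)=\prod_{j\le k}(v-v_j)$. We claim that

$$\int|Q_k|\,|\beta-\hat\beta|\,dv\le2^k(\delta+4U_k).\tag{15}$$

Below $v^*=\min(v_k,\hat V)$, both $\beta$ and $\hat\beta$ take only the two values $1/\sigma_\pm$. Hence $Q_k(\beta-\hat\beta)$ has constant sign there. On the rest of the support, $|v-V|\le u_k$ and so $|Q_k|\le2^kU_k$. The absolute values of the coefficients of $Q_k$ sum to at most $2^k$, which gives $|\int Q_k(\beta-\hat\beta)|\le2^k\delta$. These facts and $\int|\beta-\hat\beta|\le2$ prove Eq. (15).

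Write $v^{k+1}$ as $vQ_k(v)$ plus a polynomial of degree at most $k$. Equation (15) then gives

$$|m_{k+1}-\hat m_{k+1}|\le2^{k+2}(\delta+U_k).$$

Partition the typical histories by their tilt, their present state, and the intervals of a grid of mesh $\delta$ that contain $V,m_1,\dots,m_K$. Given the intervals up to $m_k$, at most $2^{k+3}(1+U_k/\delta)$ intervals are available to $m_{k+1}$. The logarithm of the number of sets is thus at most

$$\sum_{k\ge1}\Big(\frac n2-\frac{k^2}{2\nu}\Big)_++O(n^{4/3})=\tfrac13\sqrt\nu\,n^{3/2}+O(n^{4/3}).$$

It remains to check that these sets are cells with $b=0$. For $\lambda\in\Omega$ and $z=\lambda-a$, let $\psi(v)=z/(1+zv)$. By Eq. (4), $|\psi(v)|\le C/v$. Iterating the identity $\psi(v)=\psi(v_j)-(v-v_j)\psi(v_j)\psi(v)$ gives

$$\psi(v)=\sum_{k=0}^{K-1}(-1)^kQ_k(v)\prod_{j\le k+1}\psi(v_j)+(-1)^KQ_K(v)\,\psi(v)\prod_{j\le K}\psi(v_j).$$

For two histories in the same set, $\beta-\hat\beta$ vanishes below $\min(v_1,\hat v_1)\ge cn^{-2}$. Integrate the last identity against $\beta-\hat\beta$, using the moment bounds for the sum and Eq. (15) for the remainder. We obtain

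$$|\Psi(z)-\hat\Psi(z)|\le(Cn^2)^{K+1}\delta\le N^{-1/2}.$$

Lemma 1 and Eq. (9) complete the proof of Theorem 2. ∎

## VI. Mutual information in continuously varying environments

Finally, let $\sigma=g(\zeta)$, under the following assumptions.

- The process $\zeta$ is centered, stationary and Gaussian, with continuous paths. Its spectral density lies between two positive multiples of $(1+|k|)^{-1-2\vartheta}$, where $0<\vartheta<1$.
- The function $g:\mathbb R\to[\sigma_-,\sigma_+]\subset(0,1)$ is continuously differentiable, with $ce^{-Cx^2}\le g'(x)\le C$.

An Ornstein–Uhlenbeck process with any correlation time has $\vartheta=1/2$, and a rescaled logistic function is an admissible $g$.

**Theorem 3.** *Under these assumptions,*

$$I_N\sim J_N\sim\frac1{12\pi^2}\left\langle\frac{\sigma}{1+2\vartheta\sigma}\right\rangle(\log N)^3 .$$

At a fixed law of the mobility, $\sigma\propto\Delta T^2$, so the prefactor increases strictly with the gradient. This is a many-particle counterpart of the trend seen numerically in Ref. [2].

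We can also take $\vartheta$ small and shift $g$ so that $\sigma$ is close to $\sigma_+$ with high probability. The prefactor then approaches $\sigma_+/(12\pi^2)$, which gives the following consequence.

**Corollary.** *If $\sigma_-<\sigma_+$, the constant in Theorem 1 cannot be lowered, even for stationary environments with continuous paths.*

To prove Theorem 3, fix $0<\alpha<\vartheta$, write $\sigma_0=\sigma(0)=1/\beta_0$, and put

$$Z=1+\sup_{0\le s\le1}|\zeta(s)|+\sup_{0<s\le1}s^{-\alpha}|\zeta(s)-\zeta(0)| .$$

Since $\langle(\zeta(s)-\zeta(0))^2\rangle\le Cs^{2\vartheta}$, Kolmogorov's continuity theorem makes $Z$ almost surely finite. Fernique's theorem [17] then gives $\langle e^{tZ}\rangle<\infty$ for all $t$. From $v(s)\ge c\min(s,1)$ and $r/(1+rv)\le1/v$ we get

$$|\beta(v)-\beta_0|\le CZv^\alpha,\qquad|\Psi(r)-\beta_0\log(1+rV)|\le CZ .\tag{16}$$

### A. Upper bound

Split the event $Z\le\Lambda$ into finitely many classes of the form $\beta_0\in[b+\eta,b+2\eta)$. By Eq. (16), Lemma 3 applies to each class with these $b$ and $\alpha$. On the event $Z>\Lambda$, use the partition from Theorem 1. Lemma 1 gives

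$$\limsup_{N\to\infty}\frac{J_N}{n^3}\le\frac1{12\kappa}\left\langle\frac1{\beta_0-2\eta+2\alpha}\right\rangle+\frac{\sigma_+}{12\kappa}\Pr(Z>\Lambda).$$

Now let $\Lambda\to\infty$, $\eta\downarrow0$ and $\alpha\uparrow\vartheta$.

### B. Lower bound

We isolate about $n^2$ Gaussian coordinates of the recent history and recover them from the phase of the characteristic function of $p$.

**Coordinates.** Condition on $\zeta(0)$, and let $A(\ell)=\frac12[n-(\beta_0+2\vartheta)\ell]$. Define

$$\ell_1=\sqrt n,\qquad\ell_{j+1}=\ell_j+d_j,\qquad d_j=\frac{\pi^2}{2A(\ell_j)},$$

and let $M$ be the last index with $A(\ell_M)\ge\sqrt n$. The spacings $d_j$ increase and lie in $[\pi^2/n,\ \pi^2/(2\sqrt n)]$, so $M\le Cn^2$.

Put $t_j=e^{-\ell_j}$ and $\delta=n^{-5}$. The intervals $[(1-\delta)t_j,(1+\delta)t_j]$ are disjoint. Fix a smooth nonzero function $\phi\ge0$ supported in $(0,1)$, and let $\phi_j(s)=\phi\big((t_j-s)/(\delta t_j)\big)$.

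The squared Cameron–Martin norm of a function is, up to a constant, the integral of its squared Fourier modulus divided by the spectral density. Hence $\|\phi_j\|\le C(\delta t_j)^{-\vartheta}$. Since $\phi_j(0)=0$, conditioning on $\zeta(0)$ does not change these norms. Orthogonal projection onto the span of the $\phi_j$ gives the standard decomposition [17]

$$\zeta=R+\sum_{j\le M}\theta_j\phi_j,\qquad R(0)=\zeta(0).$$

Given $\zeta(0)$, the vector $\theta$ is Gaussian and independent of $R$, and its covariance is the inverse Gram matrix of the $\phi_j$. By Hadamard's inequality, at each value of $R$,

$$h(\theta)\ge-\sum_j\log\|\phi_j\|\ge-\vartheta\sum_j\ell_j-CM\log n .\tag{17}$$

**Observables.** Let $\omega_j=1/(\sigma_0t_j)$ and

$$F_j=\operatorname{Im}\Psi(i\omega_j)=\int_0^\infty\frac{\omega_je^{-s}\,ds}{1+\omega_j^2v(s)^2}=\omega_j-\int_0^\infty\frac{2\omega_j^3v\,e^{-s(v)}}{(1+\omega_j^2v^2)^2}\,dv .\tag{18}$$

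Here $s(v)$ is the inverse of $v(s)$, with $s(v)=\infty$ for $v\ge V$. By Eq. (3), $0\le F_j\le\pi/(2\sigma_-)$.

Borchardt's identity [18] states that $\det[(X_j+Y_k)^{-2}]$ is the product of the determinant and the permanent of $[(X_j+Y_k)^{-1}]$. Use Cauchy's formula for the determinant and keep only the diagonal term of the permanent. For positive, strictly decreasing sequences, this gives

$$\det\big[(X_j+Y_k)^{-2}\big]\ge\prod_j(X_j+Y_j)^{-2}\prod_{j<k}\frac{(X_j-X_k)(Y_j-Y_k)}{(X_j+Y_k)(X_k+Y_j)}>0 .\tag{19}$$

**Injectivity.** At fixed $R$, the map $\theta\mapsto F$ is injective. To see this, take $\theta\ne\hat\theta$. The function $v(s)-\hat v(s)$ vanishes near $0$, is monotone across each of the $M$ bumps, and is constant between them. It is not identically zero and has at most $M-1$ sign changes.

The same is true of $e^{-s(v)}-e^{-\hat s(v)}$. At $v=v(s)$, this function has the sign of $v(s)-\hat v(s)$. Beyond $V$, it is zero or has the sign of $V-\hat V$.

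By Eq. (19), the functions $v/(1+\omega_j^2v^2)^2$ form a Chebyshev system [19]: some linear combination changes sign exactly at any prescribed set of at most $M-1$ points, and vanishes nowhere else on $(0,\infty)$. Thus $e^{-s(v)}-e^{-\hat s(v)}$ cannot be orthogonal to all of them. Equation (18) gives $F\ne\hat F$.

**Jacobian.** Differentiating Eq. (18) gives $\partial F_j/\partial\theta_k=-\int_0^\infty G_j\Phi_k\,ds$, where

$$G_j(s)=\frac{2v(s)e^{-s}}{\omega_j\,(\omega_j^{-2}+v(s)^2)^2},\qquad\Phi_k(s)=\int_0^sg'(\zeta(r))\,\phi_k(r)\,e^{-r}dr .$$

The continuous Cauchy–Binet formula [19] reads

$$\det\Big[\int G_j\Phi_k\Big]=\int_{s_1>\dots>s_M>0}\det[G_j(s_k)]\,\det[\Phi_j(s_k)]\,d^Ms .$$

The first determinant in the integrand is positive by Eq. (19), applied with $X_j=\omega_j^{-2}$ and $Y_k=v(s_k)^2$. The second is a positive mixture of determinants $\det[\mathbf 1(r_j<s_k)]$ with $r_1>\dots>r_M$, each of which is $0$ or $1$. We therefore get a lower bound by restricting the integral to $s_k\in[t_k,(1+\delta)t_k]$.

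On this set, $[\Phi_j(s_k)]$ is triangular with diagonal entries at least $ce^{-CZ^2}\delta t_j$, and $G_j(s_j)\ge c\,t_j^{-2}$. For $s\le2t_1$ we have $|\log(v'(s)/\sigma_0)|\le CZe^{-\alpha\sqrt n}$. Also $t_j-t_k\ge ct_j/n$ for $j<k$. Each factor in the last product of Eq. (19) therefore equals

$$\left(\frac{t_j^2-t_k^2}{t_j^2+t_k^2}\right)^2\exp\!\big[O(Ze^{-\alpha\sqrt n}+n\delta)\big]=\tanh^2(\ell_k-\ell_j)\,e^{O(Zn^{-4})}.$$

There are $O(n^4)$ such factors. Since $\ell_k-\ell_j\ge(k-j)d_j$,

$$2\sum_{k>j}\log\tanh(\ell_k-\ell_j)\ge\frac2{d_j}\int_0^\infty\log\tanh x\,dx=-\frac{\pi^2}{4d_j}=-\frac{A(\ell_j)}2 .$$

The powers of $t_j$ cancel against the volume $\prod_j\delta t_j$ of the restricted set, leaving

$$\log\Big|\det\frac{\partial F}{\partial\theta}\Big|\ge-\frac12\sum_jA(\ell_j)-CM(\log n+Z^2).\tag{20}$$

**Estimation.** Fix $\omega=\omega_j$, and put $z_0=i\omega+\omega/4$ and $L=\lceil n\rceil$. Consider the test function

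$$\mathcal W(y)=e^{-z_0y}\sum_{k=0}^L\frac{(\omega y/4)^k}{k!}.$$

Its mean under $p$ is the Taylor polynomial of order $L$ of $e^{-\Psi}$ at $z_0$, evaluated at $i\omega$. By Eq. (5) with $a=0$, we have $|\Psi(z)-\Psi(\omega)|\le C$ on the disk $|z-z_0|\le\omega/2$. Cauchy's estimates show that this mean differs from $e^{-\Psi(i\omega)}$ by at most $C2^{-L}e^{-\Psi(\omega)}$.

Next, $|\mathcal W(y)|$ is the probability that a Poisson variable of mean $\omega y/4$ is at most $L$. Thus $|\mathcal W|^2\le|\mathcal W|\le e^{1-\omega y/(8L)}$, and Eq. (5) gives

$$\int|\mathcal W|^2p\,dy\le e^{1-\Psi(\omega/(8L))}\le n^Ce^{-\Psi(\omega)}.$$

The sample mean of $\mathcal W$ therefore estimates $e^{-\Psi(i\omega)}$ with mean relative error at most $n^CN^{-1/2}e^{\Psi(\omega)/2}$.

Since $|\arg u|\le\pi|u-1|$, the phase of the sample mean gives $-F_j$ modulo $2\pi$ to the same accuracy. As $F_j$ is bounded, this leaves a list of at most $C$ candidates. By Eq. (16), Lemma 2 applies with

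$$\epsilon_j=n^CN^{-1/2}e^{\beta_0\ell_j/2}\,\langle e^{CZ}|R\rangle .\tag{21}$$

**Conclusion of the proof.** Injectivity gives $h(F|R)=h(\theta|R)+\langle\log|\det\partial F/\partial\theta|\rangle$. Jensen's inequality gives $\langle\log\langle e^{CZ}|R\rangle\rangle\le C$. Insert Eqs. (17), (20) and (21) into Lemma 2. Apart from errors totaling $O(n^2\log n)$, coordinate $j$ contributes

$$-\vartheta\ell_j-\frac{A(\ell_j)}2+\frac n2-\frac{\beta_0\ell_j}2=\frac{A(\ell_j)}2=\frac{d_j\,A(\ell_j)^2}{\pi^2}.$$

The function $A$ is positive and decreasing on $[\ell_1,\ell_{M+1}]$, so

$$J_N\ge\frac1{\pi^2}\left\langle\int_{\ell_1}^{\ell_{M+1}}A^2\,d\ell\right\rangle-Cn^2\log n\ge\frac{n^3}{12\pi^2}\left\langle\frac1{\beta_0+2\vartheta}\right\rangle-Cn^{5/2}.$$

This matches the upper bound, and Eq. (9) proves Theorem 3. ∎

## VII. Conclusions

In this work, we determined how far a thermal gradient can raise the environmental information in the model of Ref. [2], to leading order in the number of particles. The gradient alone creates no dependence, and the environment alone creates at most $\frac12\log N+O(1)$. Together they produce growth as $(\log N)^{3/2}$ for Markov switching and as $(\log N)^3$ for the continuous environments of Sec. VI. In the language of Refs. [2,4], constructive interference accounts asymptotically for all of the information.

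Without the gradient, a snapshot depends on the past through a single variance. With it, Eq. (3) makes the snapshot depend on the entire history. The growth in Theorems 2 and 3 therefore cannot be reproduced by finitely many regular hidden parameters, and the slow-switching limit does not commute with $N\to\infty$.

Our laws are asymptotic at fixed parameters. They are not uniform as $\Delta T\to0$ or $\gamma_-\to\gamma_+$, and the leading terms may dominate only at very large $N$. The cubic law draws on particles close to the point where $T$ vanishes, so it need not persist for profiles bounded away from zero. Such profiles, anharmonic traps, and the unbounded diffusivity also considered in Ref. [2] are not covered by our proofs.
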